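# Memoryless Volt/Var Rules Attain Every Fail-Safe Local Dispatch on Grids with Fixed-Sign Voltage Sensitivities

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study which steady states can be reached by Volt/Var controllers that read only their local voltage. The controllers may be arbitrary deterministic causal algorithms, with unlimited memory and a shared clock. We require that they settle, at a dispatch determined by the load, whenever the load settles and the measurement errors vanish. They are fail-safe if this remains true when any subset of the inverters stops responding. For nonlinear AC power flow on a box of injections where the voltage sensitivities are nonzero, we prove that every dispatch attained by fail-safe controllers is the globally asymptotically stable equilibrium of a memoryless incremental rule in the local voltage and reactive power. We also characterize the dispatches attainable without fail-safety, and show that memory then helps. For linearized grids and controllers that settle under every load, the attainable Lipschitz dispatches are exactly those given by curves in the local Thévenin voltage whose slopes meet two eigenvalue conditions. All other attainable dispatches are limits of these. On an explicit family of feeders, such curves are optimal, whereas previously certified separable surrogates remove an arbitrarily small share of the losses.

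## I. Introduction

Distributed energy resources (DERs) can regulate voltages and reduce losses in a distribution grid (DG) by adjusting their reactive power. The best adjustment solves an optimal power flow (OPF) problem and depends on loads across the whole network. Most DERs, however, see only their own terminal voltage. Designers have responded with increasingly expressive local controllers, each accompanied by a sufficient condition for stability. This leaves open whether a still richer architecture would come closer to the OPF solution. Here, we determine what local controllers with a well-defined steady state can achieve, and how simple they can be while achieving it.

*Literature Review:* Decreasing voltage curves are known to solve an implicit convex program [2], and can be tuned or learned from data under stability constraints [3], [4]. Yuan, Cavraro, and Cortés [1] observed that one voltage may correspond to several optimal injections, and made the local reactive power a second argument of the learned surrogate. They treated separable surrogates on a linearized grid under two alternative sufficient conditions, and left more general forms open. Later work relaxes monotonicity with the help of communication [5]. Signal-anticipating control [6] subtracts a DER's own contribution from its voltage reading, and converges for decreasing curves under a small-gain condition. On the negative side, [7], [8] show that broad classes of local rules can fail to enforce voltage limits. Each of these works fixes a class of controllers in advance. We are not aware of a characterization that ranges over all causal local controllers.

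Our proofs draw on several earlier ideas. Combining local observations from different scenarios is the crossing argument of mechanism theory [9]. Stabilization by widely separated adjustment speeds goes back to [10], [11], under conditions on the principal minors of a Jacobian. Tolerance to disconnected loops is a standard goal of decentralized integral control; see [12] for recent linear results. Local checking [13] and signaling through the power flow [14] underlie one of our constructions. Determinant tests for unique solvability appear in circuit theory [15]. Duality gaps serve as Lyapunov functions for best-response dynamics [16] and, in Fenchel–Young form, for continuous-time networks with monotone activations [17].

*Statement of Contributions:* We consider¹ deterministic local controllers that settle at a load-determined dispatch whenever loads converge and measurement errors vanish.

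1. For nonlinear power flow with fixed-sign sensitivities on a box, the two-argument incremental rule of [1], with separability dropped, attains every dispatch that fail-safe controllers can attain (Theorem III.2). The only constraint on the equilibrium relations is that each subset of DERs have exactly one equilibrium.
2. On the same model, a dispatch is attainable without fail-safety exactly when it is continuous and every incorrect operating point is noticed by at least one DER (Theorem III.4).
3. On the linearized model with unrestricted loads, the attainable Lipschitz dispatches have an explicit normal form, which a memoryless rule reaches exponentially fast. They are dense among all attainable dispatches (Theorem III.6). The best performance on a finite dataset is therefore the value of a finite-dimensional program.

¹ The norm $\|\cdot\|$ is Euclidean or spectral, $\operatorname{Proj}$ is the nearest-point projection, and $\prec$ is the positive definite order. The subvector of $q$ indexed by $S$ is $q_S$. The *slopes* of a scalar function are its difference quotients. A *chord* of a planar set is a difference of two of its points. GAS stands for globally asymptotically stable.

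## II. DG Modeling and Problem Formulation

The DERs are indexed by $\mathcal C=\{1,\dots,C\}$. DER $n$ injects reactive power $q_n$ from a nondegenerate compact interval $\mathcal Q_n$, and $\mathcal Q=\prod_n\mathcal Q_n$. The uncontrolled active and reactive injections form the *load* $d\in\mathcal D$. The power flow equations give the voltage magnitudes at the DER buses as
$$v=V(q,d).\tag{1}$$

**Assumption II.1** *(Fixed-sign sensitivities):* The set $\mathcal D$ is a compact box and $V$ is continuously differentiable on $\mathcal Z=\mathcal Q\times\mathcal D$. On $\mathcal Z$, no derivative $\partial V_n/\partial q_m$ vanishes and no derivative $\partial V_n/\partial d_i$ changes sign.

Consider a shunt-free radial feeder with positive line resistances and reactances and one line leaving the substation. All its sensitivities are positive at zero injection, so the exact AC solution meets the assumption on every box in a neighborhood of that point. The assumption itself requires neither radiality nor small injections.

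In Sections III-C and III-D we use instead the linearized model of [1],
$$v=Xq+\hat v,\qquad d=\hat v\in\mathcal D=\mathbb R^C,\tag{2}$$
with $X$ symmetric and positive definite.

A *dispatch* is a map $\kappa:\mathcal D\to\mathcal Q$. The operator would like to obtain the OPF dispatch, which minimizes losses subject to voltage limits. To approximate it, [1] uses *equilibrium functions* $h_n:\mathcal Q_n\times\mathbb R\to\mathcal Q_n$ in the incremental rule
$$q_n(t+1)=q_n(t)+\epsilon\big(h_n(q_n(t),v_n(t))-q_n(t)\big),\qquad 0<\epsilon\le1.\tag{3}$$
We call (3) *memoryless* because it stores nothing beyond the present injection. In [1], $h_n=\psi_n(q_n)+\phi_n(v_n)$, and the largest Lipschitz constants $L_\psi,L_\phi$ of the two terms satisfy one of the following:

- CVP-SC: $L_\psi+L_\phi\|X\|<1$;
- RP-SC: $L_\psi<1$ and every $\phi_n$ is decreasing.

We compare (3) with general *local controllers*
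$$q_n(t)=\pi_{n,t}\big(y_n(0),\dots,y_n(t-1)\big),\qquad y_n(t)=V_n(q(t),d(t))+\xi_n(t).$$
Here $\xi_n$ is a measurement error and the $\pi_{n,t}$ are arbitrary maps into $\mathcal Q_n$. This includes recurrent networks, adaptive schemes, and algorithms that probe the grid or signal through it.

Let $S\subseteq\mathcal C$ be nonempty. In an *$S$-run*, the DERs in $S$ use their controllers, $\xi(t)\to0$, and the external quantities $\theta(t)=(q_{\mathcal C\setminus S}(t),d(t))$ follow any admissible sequence converging to a limit $\theta$.

**Definition II.2** *(Implementation and fail-safety):* The set $S$ *settles* if there is a map $\kappa^S$ such that $q_S(t)\to\kappa^S(\theta)$ in every $S$-run. The controllers *implement* $\kappa$ if $\mathcal C$ settles with $\kappa^{\mathcal C}=\kappa$. They are *fail-safe* if every nonempty $S$ settles.

Fail-safety thus asks the remaining DERs to settle when others are stuck or switched off. It places no performance requirement on them. The usual stability guarantees imply settling, by a standard argument (cf. [18]).

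**Lemma II.3** *(Stability implies settling):* Suppose that the controllers in $S$ are continuous time-invariant systems on compact metric state spaces. If the error-free closed loop has a GAS equilibrium for each constant $\theta$, then $S$ settles.

*Proof.* Fix a run with limit $\theta$, and let $\delta>0$. Attraction to a GAS equilibrium is uniform on a compact space. Hence, for some $T$, the $T$-step map at $\theta$ sends every state to within $\delta$ of the equilibrium. By uniform continuity, the perturbed map from time $t$ to $t+T$ is uniformly within $\delta$ of that map for large $t$. The state is therefore eventually within $2\delta$ of the equilibrium. ∎

For example, the contraction condition CVP-SC passes to principal submatrices of $X$, so it yields fail-safe controllers on (2).

**Remark II.4** *(Scope):* Definition II.2 excludes controllers that keep probing with nonvanishing amplitude. It also excludes those whose limit depends on the load history, such as integrators with a deadband. Our results make no claim about either kind. •

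## III. Attainable Dispatches of Local Volt/Var Controllers

We first show that settling reduces each controller, in steady state, to a subset of the plane. Given sets $\Gamma_n\subseteq\mathbb R^2$, consider the system
$$\big(q_n,V_n(q,d)\big)\in\Gamma_n,\qquad n\in S,\tag{4}$$
in the unknown $q_S\in\mathcal Q_S=\prod_{n\in S}\mathcal Q_n$, with parameter $\theta$. The next lemma holds on both grid models.

**Lemma III.1** *(Replay):* Let $\Gamma_n$ consist of the pairs $(q_n,v_n)$ for which some reading sequence converging to $v_n$ makes controller $n$ produce injections converging to $q_n$. If $S$ settles, then $\kappa^S(\theta)$ is the unique solution of (4), and $\kappa^S$ is continuous.

*Proof.* Any run with limit $\theta$ shows that $\kappa^S(\theta)$ solves (4). Conversely, let $q_S$ be a solution. For each $n\in S$, choose sequences $y_n(t),q_n(t)$ witnessing membership in $\Gamma_n$. Hold $\theta$ constant and set
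$$\xi_n(t)=y_n(t)-V_n(q(t),d).$$
These errors tend to zero. By causality, the closed loop with these errors produces exactly the chosen sequences. They form an $S$-run, so $q_S=\kappa^S(\theta)$.

For continuity, let $\theta^k\to\theta$. For $k=1,2,\dots$, apply $\theta^k$ without measurement errors, for at least one step, until $q_S$ is within $1/k$ of $\kappa^S(\theta^k)$. Each stage ends, since otherwise it would give a run with limit $\theta^k$ that violates settling. The concatenated run has limit $\theta$. Hence $\kappa^S(\theta^k)\to\kappa^S(\theta)$. ∎

### A. Fail-Safe Controllers Need No Memory

Our main result shows that the architecture (3) is complete.

**Theorem III.2** *(Completeness of two-argument rules):* Let Assumption II.1 hold and fix $\epsilon\in(0,1]$. For a dispatch $\kappa$, the following are equivalent.

1. Some fail-safe local controllers implement $\kappa$.
2. There are closed sets $\Gamma_n$ such that (4) has exactly one solution for every nonempty $S$ and every $\theta$, and this solution is $\kappa(d)$ when $S=\mathcal C$.
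3. There are continuous functions $h_n$ such that (3), applied by the DERs in $S$, has a GAS equilibrium in $\mathcal Q_S$ for every nonempty $S$ and every constant $\theta$, and this equilibrium is $\kappa(d)$ when $S=\mathcal C$.

*Proof.* For $z=(q,d)\in\mathcal Z$, put $P_n(z)=(q_n,V_n(z))$ and $\mathcal R_n=P_n(\mathcal Z)$.

Statement 3 implies statement 1 by Lemma II.3. If statement 1 holds, take the sets of Lemma III.1 and replace $\Gamma_n$ by $\Gamma_n\cap\mathcal R_n$. This leaves (4) unchanged. The new set is compact, because it is the image under $P_n$ of the graph of $\kappa^{\{n\}}$. Statement 2 follows.

Now assume statement 2, and denote the solution of (4) by $\kappa^S(\theta)$. These maps have compact graphs and are therefore continuous.

*Step 1: each DER can tell in which direction to move.* We first show that the fibers of $P_n$ are connected. Fix $q_n$. After reflecting some of the other coordinates, $V_n$ is nondecreasing in each of them on a box. Let $z^0,z^1$ belong to its level set at height $c$. For $\lambda\in[0,1]$, let $\ell_\lambda:[0,2]\to\mathcal Z$ be the broken line from the lowest corner of that box, through $(1-\lambda)z^0+\lambda z^1$, to the highest corner. The function $V_n$ is nondecreasing along this line. Thus the compact set
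$$\{(\lambda,\tau):V_n(\ell_\lambda(\tau))=c\}$$
has a nonempty interval as its section at each $\lambda$, and so is connected. Its image is a connected subset of the level set containing $z^0$ and $z^1$.

The continuous function $e_n(z)=\kappa^{\{n\}}(q_{\mathcal C\setminus\{n\}},d)-q_n$ vanishes exactly when $P_n(z)\in\Gamma_n$. On a fiber of $P_n$ it vanishes everywhere or nowhere, so its sign is constant on the fiber. Define
$$g_n(z)=\operatorname{Proj}_{\mathcal Q_n}\!\big(q_n+\operatorname{sgn}(e_n(z))\operatorname{dist}(P_n(z),\Gamma_n)\big)-q_n.$$
This function is continuous, since the sign can jump only where the distance is zero. It has the same sign as $e_n$ and is constant on the fibers of $P_n$. As $\mathcal Z$ is compact, $P_n$ is a quotient map onto $\mathcal R_n$. Hence $g_n$ is a continuous function of $(q_n,v_n)\in\mathcal R_n$ alone.

Call $\alpha:\mathbb R\to\mathbb R$ a *gain* if it is odd, continuous, strictly increasing, and satisfies $|\alpha(r)|\le\epsilon|r|$. We use the rule
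$$q_n(t+1)=q_n(t)+\alpha_n\big(g_n(z(t))\big).\tag{5}$$
This is (3) with $h_n=q_n+\alpha_n(g_n)/\epsilon$, which takes values in $\mathcal Q_n$. Tietze's theorem extends $h_n$ to a continuous map $\mathcal Q_n\times\mathbb R\to\mathcal Q_n$.

*Step 2: choice of the gains.* Call $S$ *rigid* if, for every constant $\theta$, the equilibrium $\kappa^S(\theta)$ is the only trajectory of (5), applied by $S$, that is defined for all $t\in\mathbb Z$. The empty set counts as rigid. We choose $\alpha_1,\alpha_2,\dots$ in turn so that every subset of $\{1,\dots,k\}$ is rigid.

Suppose that this has been done for $k-1$. Let $S=S'\cup\{k\}$ with $S'\subseteq\{1,\dots,k-1\}$, and define
$$f(z)=\max_{n\in S'}|g_n(z)|,\qquad s(z)=\kappa_k^S(\theta)-q_k,$$
where $\theta=(q_{\mathcal C\setminus S},d)$, and $f=0$ if $S'$ is empty.

For fixed $\theta$, the points with $f=0$ form a continuous curve, parametrized by $q_k\in\mathcal Q_k$ through $\kappa^{S'}$. By uniqueness for $S$, the function $g_k$ vanishes on this curve exactly where $s=0$. It is nonnegative at the left endpoint of $\mathcal Q_k$ and nonpositive at the right endpoint. Consequently,
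$$f(z)=0\quad\Longrightarrow\quad\operatorname{sgn}g_k(z)=\operatorname{sgn}s(z).\tag{6}$$

For each $R>0$, there are $\mu\in(0,R/2]$ and $\chi\in(0,R/4]$ with the following properties.

- **(P1)** If $f(z)\le\mu$ and $|s(z)|\ge R/2$, then $g_k(z)\operatorname{sgn}s(z)\ge\mu$.
- **(P2)** Suppose that, along a sequence $z(t)\in\mathcal Z$, $t\in\mathbb Z$, the parameter $\theta$ is constant, the DERs in $S'$ obey (5), and $q_k$ moves by at most $\chi$ per step. Then $f(z(t))\le\mu$ for all $t$.

Property (P1) holds for small $\mu$ by (6) and compactness of $\mathcal Z$. Fix such a $\mu$. If (P2) failed for arbitrarily small $\chi$, we could shift each violation to time zero and extract a pointwise convergent subsequence. The limit would be a two-sided trajectory of $S'$, with $q_k$ and $\theta$ constant and $f(z(0))\ge\mu$. This contradicts rigidity of $S'$.

A pair $(\mu,\chi)$ remains valid if $\chi$ is decreased or $R$ is increased. Let $\chi(R)$ be half the supremum of the valid values of $\chi$. It is valid, positive, and nondecreasing in $R$. For $r>0$, put
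$$m(r)=\min\Big\{1,\ \inf\big\{\max(f(z),|s(z)|):|g_k(z)|\ge r\big\}\Big\}.$$
This function is nondecreasing, and it is positive by (6) and compactness. Let $\varphi(r)$ be the minimum of $1$ and the numbers $\chi(m(r))$ obtained from the finitely many choices of $S'$. Define the gain
$$\alpha_k(r)=\epsilon\int_0^r e^{-\tau}\varphi(\tau)\,d\tau\quad(r\ge0),$$
extended as an odd function. It satisfies $\alpha_k(r)\le\varphi(r)$ for $r>0$.

Take a two-sided trajectory of $S$, and suppose that $R=\sup_t\max(f,|s|)>0$. Whenever $g_k\ne0$ we have $m(|g_k|)\le R$, so every step of $q_k$ has size at most $\chi(R)\le R/4$. By (P2), $f\le\mu\le R/2$ at all times. By (P1), $|s|$ decreases by at least $\alpha_k(\mu)$ in each step that starts with $|s|\ge R/2$. Every sufficiently long time window therefore contains a time at which $|s|<R/2$, and from that time on $|s|\le3R/4$.

Such windows occur arbitrarily far in the past. Hence $\max(f,|s|)\le3R/4$ at all times, a contradiction. Thus $f=s=0$ along the trajectory, and $S$ is rigid.

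*Step 3: stability.* Fix $S$ and $\theta$, and let $G:\mathcal Q_S\to\mathcal Q_S$ be the continuous map (5). The compact sets $G^t(\mathcal Q_S)$ are nested, and $G$ maps their intersection onto itself. Each point of the intersection thus lies on a two-sided trajectory. By rigidity, the intersection is $\{\kappa^S(\theta)\}$. Convergence is therefore uniform over initial conditions. Together with continuity of $G$ at its fixed point, this also gives Lyapunov stability. ∎

**Remark III.3** *(Consequences for design):* Among fail-safe controllers, memory, clocks, and signaling cannot improve any steady-state performance measure, including the gap to the OPF solution. Moreover, any continuous surrogates with unique equilibria for all subsets of DERs can be replaced by GAS ones with the same equilibria. No bound on their slopes is needed. The theorem gives no convergence rate, and its gains may be very small. •

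### B. Controllers That Are Not Fail-Safe

Without fail-safety, only the condition for $S=\mathcal C$ remains.

**Theorem III.4** *(Local verification is necessary and sufficient):* Under Assumption II.1, some local controllers implement $\kappa$ if and only if $\kappa$ is continuous and, for every $d$, the vector $\kappa(d)$ is the only solution of (4) with $S=\mathcal C$ and
$$\Gamma_n=\big\{\big(\kappa_n(d'),V_n(\kappa(d'),d')\big):d'\in\mathcal D\big\}.\tag{7}$$

*Proof.* The sets (7) are contained in those of Lemma III.1, which proves necessity.

For sufficiency, let $\ell$ be half the length of the shortest $\mathcal Q_n$, and define
$$r_n(q_n,y)=\min\{\ell,\operatorname{dist}((q_n,y),\Gamma_n)\},\qquad r(q,d)=\max_n r_n(q_n,V_n(q,d)).$$
The sets $\Gamma_n$ are compact, so the Lipschitz function $r$ vanishes exactly when $q=\kappa(d)$. By compactness, the nondecreasing function
$$\omega(\delta)=\max\{\|q-\kappa(d)\|_\infty:r(q,d)\le\delta\}$$
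tends to zero with $\delta$. Choose constants with $0<\underline x\le|\partial V_n/\partial q_m|\le\bar x$ on $\mathcal Z$ for all $n,m$.

A *test* of a point $q$ takes $C+1$ steps. First, all DERs apply $q$ and obtain readings $y_n^0$. Then, for $m=1,\dots,C$, DER $m$ alone departs from $q$, moving by $r_m(q_m,y_m^0)$ toward a farthest endpoint of $\mathcal Q_m$. Denote the resulting readings by $y_n^m$. DER $n$ records the score
$$s_n(q)=\max_m|y_n^m-y_n^0|/\underline x.$$
If all readings in the test are within $\eta$ of the voltages at load $d$, then
$$r(q,d)-\Lambda\eta\le s_n(q)\le\Lambda\big(r(q,d)+\eta\big),\qquad\Lambda=(\bar x+2)/\underline x.\tag{8}$$

The controllers operate in epochs $k=1,2,\dots$, starting from any $c^1\in\mathcal Q$. In epoch $k$, they test $c^k$, and DER $n$ sets $R_n=\omega(2s_n(c^k))$. They then test, in a fixed order, the points
$$q_n(u)=\operatorname{Proj}_{\mathcal Q_n}(c_n^k+R_nu_n),\qquad u\in\{-1,-1+1/k,\dots,1\}^C.$$
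DER $n$ selects a $u$ that minimizes its own score and sets $c_n^{k+1}=q_n(u)$. Different DERs may select different values of $u$. Every action depends only on the time and the DER's own readings.

Consider a run with $d(t)\to d$. In epoch $k$, (8) holds with some $\eta=\eta_k$, where $\eta_k\to0$. There are two cases.

If $r(c^k,d)\ge2\Lambda\eta_k$, then $2s_n(c^k)\ge r(c^k,d)$, so $R_n\ge\|c^k-\kappa(d)\|_\infty$ for every $n$. Some $q(u)$ is then within $O(1/k)$ of $\kappa(d)$. By (8), the point selected by each DER has $r=O(1/k+\eta_k)$. Thus $\|c^{k+1}-\kappa(d)\|_\infty\le\omega(O(1/k+\eta_k))$.

If $r(c^k,d)<2\Lambda\eta_k$, then $\|c^k-\kappa(d)\|_\infty$ and every $R_n$ are at most $\omega(O(\eta_k))$. Thus $\|c^{k+1}-\kappa(d)\|_\infty\le2\omega(O(\eta_k))$.

It follows that $c^k\to\kappa(d)$. The radii $R_n$ then tend to zero, so all tested points tend to $\kappa(d)$ and the departures within tests vanish. Hence $q(t)\to\kappa(d)$. ∎

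The epochs have length exponential in $C$, so this construction serves to establish attainability and is not meant for deployment.

### C. Explicit Constraints on Linearized Grids

We now turn to (2). The controllers must settle for every $\hat v\in\mathbb R^C$, in keeping with the load-independent conditions of [1]–[3]. Fail-safety is not assumed.

Put $M=X-\operatorname{diag}(X_{11},\dots,X_{CC})$. A *Thévenin rule* is (3) with
$$h_n(q_n,v_n)=\beta_n(v_n-X_{nn}q_n),\tag{9}$$
where $\beta_n:\mathbb R\to\mathcal Q_n$ has slopes in $[-a_n,b_n]$ and $a_n,b_n>0$. The argument of $\beta_n$, which also appears in [6], is the voltage that bus $n$ would have if its DER injected no reactive power. Let $A=\operatorname{diag}(a_n)$ and $B=\operatorname{diag}(b_n)$. The rule is *admissible* if
$$-A^{-1}\prec M\prec B^{-1}.\tag{10}$$
This is equivalent to $\gamma<1$, where
$$\gamma=\max\big\{0,\ \lambda_{\max}(B^{1/2}MB^{1/2}),\ \lambda_{\max}(-A^{1/2}MA^{1/2})\big\}.$$
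We also write $\nu=\|(A+B)^{1/2}M(A+B)^{1/2}\|$.

To handle controllers with no smoothness, we use a classical theorem on chords.

**Lemma III.5** *(Hopf's chord theorem [19]):* Let $H\subset\mathbb R^2$ be compact and connected, and let $u\ne0$. The set $U=\{s>0:su\text{ is not a chord of }H\}$ is closed under addition.

It follows that if $u$ is a chord, then so is $su$ for every sufficiently small $s>0$. Otherwise $U$ would contain arbitrarily small numbers and all their multiples, and would be dense in $(0,\infty)$. Since $U$ is open, it would meet $1-U$. This would give $1\in U$, a contradiction.

**Theorem III.6** *(Normal form of local control):* On the model (2), the following hold.

(a) An admissible Thévenin rule with $0<\epsilon<(1-\gamma)/(1+\nu)^2$ is fail-safe. For each $\hat v$ it has a globally exponentially stable equilibrium, which is a Lipschitz function of $\hat v$.

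(b) Every Lipschitz dispatch implemented by local controllers is the equilibrium map of an admissible Thévenin rule.

(c) Every dispatch implemented by local controllers is a locally uniform limit of such equilibrium maps.

*Proof of (a).* We use only symmetry of $M$. The proof therefore also applies when each $X_{nn}$, in (9) and in the subtracted diagonal of $M$, is replaced by an arbitrary number $x_n$.

Let $\Sigma=\operatorname{diag}(\sigma_n)$ with $\sigma_n\in[-a_n,b_n]$, and suppose that $y=\Sigma My$. Write $y=y^++y^-$, where $y^+$ and $y^-$ are supported on the indices with $\sigma_n>0$ and $\sigma_n<0$. Then
$$y^{+\top}My^+-y^{-\top}My^-=(y^+-y^-)^\top My=\sum_{\sigma_n\ne0}\frac{y_n^2}{|\sigma_n|}\ge y^{+\top}B^{-1}y^++y^{-\top}A^{-1}y^-.$$
By (10), $y=0$. The matrices $I-\Sigma M$ are thus invertible, with uniformly bounded inverses.

An equilibrium exists by Brouwer's theorem. Every increment of the residual $q-\beta(Mq+\hat v)$ has the form $(I-\Sigma M)\Delta q-\Sigma\Delta\hat v$. Hence the equilibrium is unique and Lipschitz in $\hat v$. Also, the norm of the residual is within constant factors of the distance to equilibrium. It remains to show that the residual decays exponentially.

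We split each curve into two monotone ones, $\beta_n=\beta_n^+-\beta_n^-$, by setting
$$\beta_n^+(w)=\frac{b_n\,(a_nw+\beta_n(w))}{a_n+b_n}.$$
The slopes of $\beta_n^+$ lie in $[0,b_n]$, and those of $\beta_n^-$ in $[0,a_n]$. The $2C$ functions
$$b_n^{-1/2}\beta_n^+(b_n^{-1/2}u_n),\qquad a_n^{-1/2}\beta_n^-(a_n^{-1/2}u_{C+n})$$
have slopes in $[0,1]$. They form the $1$-Lipschitz gradient of a convex function $F:\mathbb R^{2C}\to\mathbb R$. Put
$$T=\begin{bmatrix}B^{1/2}\\A^{1/2}\end{bmatrix},\qquad J=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\qquad N=TMT^\top J.$$
Then $\beta(w)=T^\top J\nabla F(Tw)$ and $\|N\|=\nu$. The off-diagonal blocks of $N+N^\top$ cancel, so $N+N^\top\preceq2\gamma I$. With $\rho^2=1-\epsilon(1-\gamma)\in(0,1)$, we obtain
$$\|I-\epsilon(I-N)\|^2\le1-2\epsilon(1-\gamma)+\epsilon^2(1+\nu)^2\le\rho^2,\qquad1-\epsilon\le\rho^2.\tag{11}$$

Along a trajectory, let a prime denote the next time step, and define
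$$u=T(Mq+\hat v),\qquad p=\nabla F(u)-\zeta,\qquad\zeta'=\zeta+\epsilon p,\qquad\zeta(0)=\nabla F(u(0)).$$
The vector $e=q-T^\top J\zeta$ satisfies $e'=(1-\epsilon)e$. The residual equals $e-T^\top Jp$, so its initial value is $e(0)$. Moreover,
$$\delta:=u'-u=\epsilon Np-\epsilon TMe.$$

As in [17], consider the Fenchel–Young gap $W=F(u)+F^*(\zeta)-u^\top\zeta$, where $F^*$ is the convex conjugate. As a function of $\zeta$, it is $1$-strongly convex and has minimum zero at $\nabla F(u)$. Hence $W(0)=0$ and $2W\ge\|p\|^2$. Updating first $\zeta$ and then $u$ gives
$$\begin{aligned}2W'&\le2(1-\epsilon)W-\epsilon(1-\epsilon)\|p\|^2+2(1-\epsilon)p^\top\delta+\|\delta\|^2\\&=(1-\epsilon)(2W-\|p\|^2)+\|(1-\epsilon)p+\delta\|^2.\end{aligned}$$
By (11) and the triangle inequality,
$$\sqrt{2W'}\le\rho\sqrt{2W}+\epsilon\|TM\|\,\|e\|.$$
Since $\|e(t)\|\le\rho^{2t}\|e(0)\|$, both $p(t)$ and the residual are $O(\rho^t\|e(0)\|)$. This proves exponential stability. Passing to a principal submatrix increases neither $\gamma$ nor $\nu$, so Lemma II.3 gives fail-safety.

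*Proof of (b) and (c).* Let local controllers implement $\kappa$, and define $\Gamma_n$ by (7). By Lemma III.1, $\kappa$ is continuous and
$$(q_n,v_n)\in\Gamma_n\ \text{ for all }n\quad\Longrightarrow\quad q=\kappa(v-Xq).\tag{12}$$
Each $\Gamma_n$ is path-connected. It is bounded in $q_n$, and unbounded above and below in $v_n$.

*Step 1: a restriction on chords.* Let $\mathcal K_n$ be the set of real multiples of chords of $\Gamma_n$. Take $(\delta q_n,\delta v_n)\in\mathcal K_n$ for every $n$. Apply the consequence of Lemma III.5 to a path joining the ends of each chord. For one sufficiently small $s>0$, all the vectors $s(\delta q_n,\delta v_n)$ are chords. By (12), for some $\hat v$,
$$s\,\delta q=\kappa\big(\hat v+s(\delta v-X\delta q)\big)-\kappa(\hat v).$$
In particular,
$$\delta v=X\delta q\quad\Longrightarrow\quad\delta q=0.\tag{13}$$
If $\kappa$ is $L$-Lipschitz, we obtain $\|\delta q\|\le L\|\delta v-X\delta q\|$, which passes to limits. In that case we replace each $\mathcal K_n$ by its closure, and (13) still holds.

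*Step 2: each $\Gamma_n$ is a graph.* Each $\mathcal K_m$ contains vectors $(\sigma_m,1)$ with $|\sigma_m|$ arbitrarily small. In the Lipschitz case it contains $(0,1)$, and we take $\sigma_m=0$. Fix $n$. For small $\sigma_m$, the linear system
$$\delta q_n=1,\qquad\delta q_m=\sigma_m(X\delta q)_m\quad(m\ne n)$$
has a solution. Put $x_n=(X\delta q)_n$, so that $x_n=X_{nn}$ in the Lipschitz case. By (13), $(1,x_n)\notin\mathcal K_n$.

The coordinate $w=v_n-x_nq_n$ is therefore injective on $\Gamma_n$. Its range is connected and unbounded in both directions, hence equal to $\mathbb R$. Thus $\Gamma_n$ is the graph $q_n=\beta_n(w)$ of a function $\beta_n:\mathbb R\to\mathcal Q_n$. A path between two points of this graph contains the whole portion of the graph between them. That portion is therefore compact, so $\beta_n$ is continuous. In the Lipschitz case its slopes are bounded, since otherwise the closed cone $\mathcal K_n$ would contain $(1,x_n)$.

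*Step 3: the slope constraints.* Put $M=X-\operatorname{diag}(x_n)$. Let $I_n$ be the set of slopes of $\beta_n$, or its closure in the Lipschitz case. It is an interval because $\beta_n$ is continuous, and $0\in\bar I_n$ because $\beta_n$ is bounded. For $\sigma_n\in I_n$ we have $(\sigma_n,1+x_n\sigma_n)\in\mathcal K_n$. If $y=\Sigma My$, then $(y_n,(Xy)_n)$ is a multiple of this vector for every $n$, and (13) gives $y=0$. By connectedness, and since the determinant is $1$ at $\Sigma=0$,
$$\det(I-\Sigma M)>0\qquad\text{whenever }\sigma_n\in I_n\text{ for all }n.\tag{14}$$

In the Lipschitz case, write $I_n=[-a_n,b_n]$ with $a_n,b_n\ge0$. Taking $\Sigma=\tau B$ and $\Sigma=-\tau A$ for all $\tau\in[0,1]$ in (14) gives $\gamma<1$. This strict inequality survives a small increase that makes every $a_n,b_n$ positive. Part (b) follows.

*Step 4: approximation.* In general, $\det(I-\Sigma M)\ge0$ on $\prod_n\bar I_n$. Let $\Sigma_S$ be $\Sigma$ with its entries outside $S$ set to zero. The determinant is affine in each $\sigma_n$, so for $0\le\tau<1$,
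$$\det(I-\tau\Sigma M)=\sum_{S\subseteq\mathcal C}\tau^{|S|}(1-\tau)^{C-|S|}\det(I-\Sigma_SM)\ge(1-\tau)^C.\tag{15}$$
Fix $q^0\in\mathcal Q$, and define
$$\beta_n^j(w)=\frac{q_n^0}{j}+(j-1)\int_0^{1/j}\beta_n(w+s)\,ds.$$
This function takes values in $\mathcal Q_n$. Its slopes lie in $(1-1/j)$ times a compact subinterval of $\bar I_n$ containing zero. By (15) and the argument of Step 3, the curves $\beta^j$ satisfy (10) for the present $M$. By the proof of (a), they implement a Lipschitz dispatch $\kappa^j$. By (b), $\kappa^j$ is the equilibrium map of an admissible Thévenin rule.

Finally, $\beta^j\to\beta$ locally uniformly. If $\hat v^j\to\hat v$, then every cluster point of $\kappa^j(\hat v^j)$ solves $q=\beta(Mq+\hat v)$, and so equals $\kappa(\hat v)$ by (12). This proves (c). ∎

**Remark III.7** *(Role of the second argument):* Under CVP-SC or RP-SC, the function $q_n-\psi_n(q_n)$ is strictly increasing. At equilibrium, the voltage therefore still determines the injection. In contrast, (10) permits slopes below $-1/X_{nn}$, because $X\succ0$. The equilibrium curve then folds back, and one voltage corresponds to several injections. This is the behavior that motivated [1]. •

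### D. Learning the Equilibrium Functions

The normal form turns a search over all controllers into a finite-dimensional problem.

**Corollary III.8** *(Exact benchmark for local control):* Let $\hat v^1,\dots,\hat v^K$ be scenarios and let $\mathcal J:\mathcal Q^K\to\mathbb R$ be continuous. The infimum of $\mathcal J(\kappa(\hat v^1),\dots,\kappa(\hat v^K))$ over all dispatches implemented by local controllers on (2) equals
$$\begin{aligned}\inf\quad&\mathcal J(q^1,\dots,q^K)\\\text{s.t.}\quad&q^k\in\mathcal Q,\quad w^k=Mq^k+\hat v^k,\quad a_n,b_n>0,\quad-A^{-1}\prec M\prec B^{-1},\\&\big(q_n^k-q_n^l+a_n(w_n^k-w_n^l)\big)\big(q_n^k-q_n^l-b_n(w_n^k-w_n^l)\big)\le0\quad\text{for all }n,k,l,\end{aligned}$$
where $M=X-\operatorname{diag}(X_{11},\dots,X_{CC})$.

*Proof.* By Theorem III.6, it suffices to consider admissible Thévenin rules, and their equilibria satisfy the constraints. Conversely, take a feasible point. The last constraint says that the points $(w_n^k,q_n^k)$ define a function with slopes in $[-a_n,b_n]$. Interpolate it linearly and extend it by constants. The resulting rule is admissible and has equilibrium $q^k$ at $\hat v^k$. ∎

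This program is nonconvex in general. For fixed $A$ and $B$, however, fitting $\beta_n$ by least squares to the Thévenin voltages and injections of precomputed OPF solutions is a convex quadratic program for each DER.

## IV. Case Study

We examine two networks analytically, using linearized voltages and quadratic losses as in [1].

*Case-1 (Gain over the certified separable surrogates):* Take a radial feeder with $C$ load buses, reactance matrix $X_0\succ0$, and resistance matrix a positive multiple of $X_0$. Connect DER $n$ to load bus $n$ through a lossless transformer of reactance $x_T>0$. Active injections are zero, the load buses inject reactive power $d$, and $0$ is interior to $\mathcal Q$. Then
$$X=X_0+x_TI,\qquad\hat v=\mathbf 1+X_0d,$$
and the losses are proportional to $(q+d)^\top X_0(q+d)$. For small $d$, no limit is active and the OPF solution is $q=-d$.

Choose $\beta_n(w)=\operatorname{Proj}_{\mathcal Q_n}\big((1-w)/(X_0)_{nn}\big)$. With $a_n=1/(X_0)_{nn}$ we have $A^{-1}+M=X_0\succ0$, and $b_n$ may be arbitrarily small. The rule is admissible. Its equilibrium is $q=-d$, so it eliminates the losses.

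Now take any design satisfying CVP-SC or RP-SC. The differences between two of its equilibria obey $\Delta q_n\Delta v_n\le(\Delta v_n)^2/\|X\|$. Thus $\Delta v^\top\Delta q\le\Delta v^\top X^{-1}\Delta v$, or equivalently
$$\Delta q^\top\Delta\hat v\ge-\Delta\hat v^\top X^{-1}\Delta\hat v.$$
Apply this to the scenarios $d$ and $-d$, with $d\ne0$, and set $y=\Delta q/2+d$. We obtain
$$y^\top X_0d\ge d^\top(X_0-X_0X^{-1}X_0)d\ge\frac{x_T}{x_T+\|X_0\|}\,d^\top X_0d.$$
The vector $y$ is half the difference between the two net injections, so their mean loss is at least $y^\top X_0y$, in the same units. By the Cauchy–Schwarz inequality, the design leaves at least the fraction
$$\left(\frac{x_T}{x_T+\|X_0\|}\right)^2$$
of the uncompensated losses, however it is trained. This fraction tends to one as $x_T/\|X_0\|$ grows.

*Case-2 (Memory helps when fail-safety is dropped):* As in the counterexamples of [8], we let one DER saturate and rely on another. Consider a line with two DERs and, in per unit,
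$$v=\mathbf 1+X(q+d),\qquad X=0.1\begin{bmatrix}1&1\\1&2\end{bmatrix},\qquad\mathcal Q=[-0.1,0.1]^2.$$
Resistances equal reactances, and the active injections $d$ range over $\mathcal D=[-0.16,-0.14]\times[-0.31,-0.29]$. Assumption II.1 holds. Minimizing $q^\top Xq$ subject to $0.95\le v_n\le1.05$ gives
$$q^\star=(-0.7-d_1-2d_2,\ 0.1),\qquad v^\star=(0.94-0.1d_2,\ 0.95).$$
Indeed, this point is feasible, and the multipliers of its two active constraints are positive multiples of $q_1^\star+q_2^\star>0$ and $q_1^\star>0$.

The set $\Gamma_2$ in (7) is the single point $(0.1,0.95)$. The equations $q_2=0.1$ and $v_2=0.95$ determine $q$ for every $d$. By Theorem III.4, local controllers implement this OPF dispatch exactly.

No rule of the form (3) makes it asymptotically stable for all $d\in\mathcal D$. The pair $(q_1^\star,v_1^\star)$ is an invertible affine function of $d$. Such a rule would therefore satisfy $h_1(q_1,v_1)=q_1$ on a neighborhood of $(0.05,0.97)$. At the central load, a trajectory that stays near the equilibrium could never correct an initial error in $q_1$. By Theorem III.2, no fail-safe controllers implement this dispatch either.

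Thus fail-safety cannot be removed from Theorem III.2. Likewise, the load set in Theorem III.6 cannot be replaced by an arbitrary box.

## V. Conclusions

We have characterized the steady states of deterministic local Volt/Var controllers that settle at a load-determined dispatch. Under nonlinear power flow with fixed-sign sensitivities on a box, a memoryless rule in the local voltage and reactive power matches every fail-safe controller. On linearized grids with unrestricted loads, Thévenin curves satisfying two eigenvalue conditions give exactly the attainable Lipschitz dispatches and approximate all the others. Open questions include convergence rates on the nonlinear model, efficient solution of the program in Corollary III.8, and controllers whose steady state depends on the load history.
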